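# Optimal Finite-Time Control under Smooth Lipschitz Nonreciprocal Forces: Exact Critical Time and Work Infimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear nonreciprocal Brownian dimer in two movable harmonic traps is known to yield unbounded work beyond a critical protocol duration. We determine this duration for any number of trapped overdamped particles with an arbitrary smooth, globally Lipschitz force and a regular initial density, such as a Gaussian. It is given by an isoperimetric formula and does not depend on temperature. It is the same whether the controller only translates the traps or applies arbitrary potentials on configuration space. For the second controller we also find the work infimum at every duration. It is the value of an optimal transport problem with a magnetic action, and no protocol attains it when the force is nonconservative. Below the critical time this infimum is continuously differentiable in the duration, so it has no kinks. For cyclic protocols started in a steady state, the corresponding power is at least one quarter of the steady heat rate. For linear networks with a centered Gaussian initial state, we obtain the infimum in closed form.

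***Introduction—***Driving a small system in finite time costs work, and stochastic thermodynamics turns the search for the cheapest drive into a control problem [1]. For a particle in a moving harmonic trap the solution is explicit [2]. When all forces are conservative and the whole potential can be shaped, the problem becomes one of optimal transport [3,4].

Less is known for interacting particles. With conservative interactions, optimal mean paths are straight if the forces are linear or the noise vanishes [5]. Transitions between optimal strategies occur for a single particle with a terminal penalty [6].

The closest work to ours is that of Bao [7], who solved the problem of two linearly coupled nonreciprocal particles in translated traps. There the work infimum is $-\infty$ beyond a critical time, an effect called the thermodynamic anomaly. The revised version of Ref. [7] adds that the anomaly occurs in every nonreciprocal linear network. It also reports repeated kinks in the optimal work under range constraints or with a stepwise nonlinear interaction.

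Here we treat any particle number, nonlinear forces at positive temperature, and control beyond translation. The standing assumptions are that the force is smooth and globally Lipschitz and that the initial density is regular. Theorem 1 gives the work infimum over all potentials. Theorem 2 gives the critical time for every class of protocols that contains the translations. Theorem 3 evaluates both for linear networks and contains the dimer solution of Ref. [7]. Theorem 4 shows that the infimum over all potentials has no kinks below the critical time.

***Model—***Let $x\in\mathbb R^n$ collect the coordinates of all particles. With unit friction and temperature $\theta>0$,

$$
dx_t=[f(x_t)-\nabla U_t(x_t)]\,dt+\sqrt{2\theta}\,dB_t,\qquad x_0\sim p_0 . \tag{1}
$$

The force $f$ is fixed, and the controller chooses $U_t$. We assume the following throughout.

- **(H1)** $f$ is smooth and globally Lipschitz.
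- **(H2)** $p_0$ is smooth and positive, has finite second moment and finite Fisher information $\int|\nabla\ln p_0|^2p_0$, and satisfies a Poincaré inequality $\operatorname{Var}_{p_0}\phi\le C\int|\nabla\phi|^2p_0$.

Every nondegenerate Gaussian satisfies (H2), and (H2) implies finite entropy. The initial and final potentials are harmonic traps with stiffness matrix $K\succ0$:

$$
U_{\rm i}(x)=\tfrac12x^\top Kx,\qquad U_{\rm f}(x)=\tfrac12(x-\lambda)^\top K(x-\lambda).
$$

A *protocol* of duration $T$ is a potential that is smooth in $(x,t)$ on each of finitely many closed time intervals. It may jump between these intervals, from $U_{\rm i}$ at $t=0$, and to $U_{\rm f}$ at $t=T$. We require that Eq. (1) does not explode and that

$$
\sup_t\big\langle |x_t|^2+|U_t|+|\partial_tU_t|+|\nabla U_t|^2\big\rangle<\infty . \tag{2}
$$

A *translation* is a protocol $U_t=\frac12(x-\lambda_t)^\top K(x-\lambda_t)$ with piecewise smooth $\lambda_t$.

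The dimer of Ref. [7] has $n=2$, $K=I$ and $f=\big(a(x_2-x_1),\,-b(x_2-x_1)\big)$, with positions measured from the initial trap centers. Its parameters are $\alpha=(a-b)/2$ and $\rho=1+a+b$.

***Objective: the mean work—***The mean work is $W=\int_0^T\langle\partial_tU_t\rangle\,dt$, where a jump contributes the mean change of the potential. We write $W^*(T)$ for its infimum over all protocols and $W^*_{\rm tr}(T)\ge W^*(T)$ for its infimum over translations.

The density of $x_t$ obeys $\partial_tp+\nabla\cdot(pv)=0$, with

$$
v=f-\nabla(U+\theta\ln p). \tag{3}
$$

Let $F_{\rm i,f}(p)=\int(U_{\rm i,f}+\theta\ln p)\,p$ be the nonequilibrium free energies in the initial and final traps. The energy balance (End Matter) reads

$$
W=\mathcal J[p,v]:=F_{\rm f}(p_T)-F_{\rm i}(p_0)+\int_0^T\!\!\int(|v|^2-f\cdot v)\,p\,dx\,dt . \tag{4}
$$

The action of a single path is

$$
\mathcal A_T[\gamma]=\int_0^T\big(|\dot\gamma_t|^2-f(\gamma_t)\cdot\dot\gamma_t\big)\,dt .
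$$

A *path law* $\eta$ is the law of a random absolutely continuous path with $\gamma_0\sim p_0$ and $\mathbb E\int_0^T|\dot\gamma|^2dt<\infty$. If $q$ is the distribution of $\gamma_T$, we set

$$
\Phi_T(\eta)=\mathbb E\,\mathcal A_T[\gamma]+F_{\rm f}(q)-F_{\rm i}(p_0),
$$

with $\Phi_T=+\infty$ when $q$ has no density.

***Arbitrary potentials: the exact work infimum—***By Eq. (3), the controller cannot change the curl of $v$, which always equals that of $f$. Free minimization of Eq. (4) calls for half that curl. This conflict is absent from the conservative problem [3]. It prevents the existence of an optimal protocol, but it does not raise the infimum.

**Theorem 1.** *Assume (H1) and (H2). For every $T>0$,*

$$
W^*(T)=\inf_\eta\Phi_T(\eta), \tag{5}
$$

*where both sides may be $-\infty$. If $f$ is not a gradient, no protocol attains $W^*(T)$.*

Nearly optimal protocols split the density into many small cells separated by almost empty walls. Inside a small cell any smooth velocity field is nearly constant, and hence nearly a gradient. The unwanted circulation is placed in the walls, where it carries almost no probability. The cost of forming the cells and merging them again vanishes with their size.

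Rescaling time in Eq. (5) shows that $W^*$ is nonincreasing in $T$.

***Thermodynamic anomaly: the exact critical time—***Define

$$
G(\ell)=\sup_\gamma\Big\{\int_\gamma f\cdot dx-\tfrac12\gamma_{\rm end}^\top K\gamma_{\rm end}\Big\},
\qquad
\frac1{T_c}=\limsup_{\ell\to\infty}\frac{G(\ell)}{\ell^2}. \tag{6}
$$

The supremum runs over curves that start at the origin and have length at most $\ell$. By (H1), $0\le G(\ell)\le C(1+\ell^2)$, so $0<T_c\le\infty$.

**Theorem 2.** *Assume (H1) and (H2).*

*(a) Over any class of protocols that contains the translations, the work infimum is finite for $T<T_c$ and equals $-\infty$ for $T>T_c$.*

*(b) Suppose that, for some $\omega>0$ and $h\in\mathbb R$, the Jacobian satisfies $\|Df-Df^\top\|\le2\omega$ in operator norm and $K-\frac12(Df+Df^\top)\succeq hI$ everywhere. Then*

$$
T_c\ge\frac{\pi+2\arctan(h/\omega)}{\omega}. \tag{7}
$$

The threshold thus depends only on $f$ and $K$. Temperature, initial density and target have no effect on it. Neither does the freedom to modulate the stiffness or to use anharmonic traps during the protocol. A change of $f$ that is $o(|x|)$ at infinity changes $G$ by $o(\ell^2)$, so it also leaves $T_c$ unchanged.

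***Linear networks: closed-form solution—***Let $f=-(S+A)x$, with $S$ symmetric and $A\ne0$ antisymmetric. Put $\Omega=(A^\top A)^{1/2}$. For $0<T<2\pi/\|A\|$, define

$$
\mathsf C=\Omega\cot(\Omega T/2),\qquad \mathsf M=\mathsf C+S+K,\qquad \mathsf N=\mathsf C-A .
$$

Functions of $\Omega$ are extended by continuity to its kernel, where $\mathsf C=2/T$.

**Theorem 3.** *Let $f$ be linear as above, and let $p_0$ be a centered Gaussian with covariance $\Sigma\succ0$. Then $T_c$ is the unique time in $(0,2\pi/\|A\|)$ at which the lowest eigenvalue of $\mathsf M$ vanishes. For $T<T_c$,*

$$
W^*_{\rm tr}=\tfrac12\lambda^\top(K-K\mathsf M^{-1}K)\lambda, \tag{8}
$$

$$
W^*=W^*_{\rm tr}+\tfrac12\operatorname{tr}[(\mathsf C-S-K)\Sigma]+\tfrac\theta2\ln\det(\mathsf M\Sigma)+\sum_{j=1}^n\Big(\theta-\tfrac12z_j^2-\theta\ln z_j\Big). \tag{9}
$$

*Here $z_j=\frac12\big(\nu_j+\sqrt{\nu_j^2+4\theta}\big)$, and $\nu_j$ are the singular values of $\mathsf M^{-1/2}\mathsf N\Sigma^{1/2}$. For every target, including $\lambda=0$, one has $-W^*\asymp(T_c-T)^{-1}$ as $T\uparrow T_c$, and $W^*(T_c)=-\infty$.*

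Equation (8) is a direct matrix extension of the calculation in Ref. [7]. Equation (9) gives the further gain from acting on the fluctuations.

For the dimer, $\Omega=|\alpha|I$, and $S+K$ has trace $1+\rho$ and determinant $\rho-\alpha^2$. Therefore

$$
(1-\cos\alpha T)\det\mathsf M=2\alpha^2\cos\alpha T+\alpha(\rho+1)\sin\alpha T+\rho(1-\cos\alpha T),
$$

which is the function $\Delta_\alpha$ of Ref. [7]. Its first positive zero is the right side of Eq. (7) with

$$
\omega=|\alpha|,\qquad h=\tfrac12\Big[1+\rho-\sqrt{(\rho-1)^2+4\alpha^2}\Big].
$$

Hence Eq. (7) is sharp. No system with the same two Jacobian bounds reaches the anomaly sooner than the dimer.

***Absence of kinks and output power—***A kink in the optimal work arises when two different strategies are optimal at the same duration. With arbitrary potentials this cannot happen.

**Theorem 4.** *Assume (H1) and (H2). For $0<T<T_c$, the functional $\Phi_T$ has exactly one minimizing path law. Its paths are determined by their starting points and solve*

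$$
2\ddot\gamma=(Df-Df^\top)(\gamma)\,\dot\gamma . \tag{10}
$$

*The function $W^*$ is continuously differentiable on $(0,T_c)$, and $dW^*/dT=-\mathbb E[\ell(\gamma)^2]/T^2$, where $\ell(\gamma)$ is the path length.*

Equation (10) describes a charge in a magnetic field. The uniqueness proof adapts the exchange argument used in optimal transport with Lagrangian costs [8].

Equation (5) also determines the supremum of the mean output power, $P^*(T)=-W^*(T)/T$, at short and long durations.

**Corollary.** *Assume (H1) and (H2).*

*(a) Let $\lambda=0$, and let $p_0$ be stationary in the initial traps. Let $v_{\rm s}=f-\nabla(U_{\rm i}+\theta\ln p_0)$, and let $\dot Q=\int|v_{\rm s}|^2p_0$ be the steady heat rate. Then*

$$
P^*(T)\ge\dot Q/4\qquad\text{for all }T>0 .
$$

*If in addition $|\nabla\ln p_0|\le C(1+|x|)$, then $P^*(T)\to\dot Q/4$ as $T\to0$.*

*(b) Let $f=-\nabla V+g$, with $V$ smooth and bounded below and $g$ bounded. Then $T_c=\infty$ and*

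$$
\lim_{T\to\infty}P^*(T)=\frac{\kappa^2}4,\qquad
\kappa=\sup_{\gamma\ \text{closed}}\frac{1}{\ell(\gamma)}\oint_\gamma f\cdot dx .
$$

For a stable dimer, the stationary Gaussian gives $\dot Q=4\theta\alpha^2/(1+\rho)$. Cyclic translations extract nothing for $T<T_c$, whereas $P^*\ge\theta\alpha^2/(1+\rho)$ at every duration.

The limit in (b) is Mañé's critical value of the action [9]. It is the counterpart, for many particles and arbitrary potentials, of the power plateau in Ref. [7].

***Discussion—***For smooth Lipschitz forces, the onset of the anomaly is set by the work that the force can do along long curves. Better control does not move this threshold, but it changes the optimum below it. With arbitrary potentials, work can be extracted from a nonequilibrium steady state at any duration, and the optimal work has no kinks.

Theorem 2 applies to ordinary optical traps. The formulas for $W^*$ require arbitrarily fine potentials on the joint configuration space, and they are lower bounds for more limited devices. We have not determined $W^*_{\rm tr}$ below $T_c$ for nonlinear forces, or their behavior at $T=T_c$. Hard range constraints and singular interactions lie outside our assumptions.

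## End Matter

***Standard tools and the energy balance—***We use three known facts about a weakly continuous family of probability densities $p_t$, $0\le t\le T$.

- **(S1)** If $\partial_tp+\nabla\cdot(pw)=0$ with $w\in L^2(p\,dt)$, then the $p_t$ are the marginals of a random absolutely continuous path satisfying $\dot\gamma_t=w_t(\gamma_t)$ [10, Theorem 8.2.1].
- **(S2)** If $p$ solves the Fokker–Planck equation of Eq. (1) with drift in $L^1(p\,dt)$, then the $p_t$ are the marginals of a weak solution of Eq. (1) on $[0,T]$ [11, Theorem 2.5].
- **(S3)** If moreover the drift is in $L^2(p\,dt)$, the second moments are bounded, and $p_0$ has finite entropy, then $\nabla\ln p\in L^2(p\,dt)$ [12, Sec. 7.4]. In that case $\int p_T\ln p_T-\int p_0\ln p_0=\iint v\cdot\nabla p$ [10, Secs. 10.1.2 and 10.4].

For any protocol, Eq. (2) and (S3) give $v\in L^2(p\,dt)$. Along the paths supplied by (S1), $\frac{d}{dt}U_t(\gamma_t)=\partial_tU+\nabla U\cdot v$. Averaging and adding the jumps gives

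$$
W=\int U_{\rm f}\,p_T-\int U_{\rm i}\,p_0-\iint(\nabla U\cdot v)\,p .
$$

Substituting $-\nabla U=v-f+\theta\nabla\ln p$ and using (S3) proves Eq. (4).

For every pair $(p,w)$ as in (S1) that starts from $p_0$, we have $\mathcal J[p,w]=\Phi_T(\eta)$ for some path law $\eta$. In particular, $W^*\ge\inf\Phi_T$.

***Proof of Theorem 1—***Fix $\eta$ with $\Phi_T(\eta)<\infty$. We construct protocols whose work exceeds $\Phi_T(\eta)$ by at most an arbitrarily small amount. Step 2 uses oscillating correctors of the kind familiar from homogenization [13]. Step 3 uses the projection onto gradients that underlies Ref. [14].

*Step 1: reduction to a smooth flow.* Replace by the constant path $\gamma_0$ every path with $\|\gamma\|_{H^1}>R$, and a fraction $1/R$ of the remaining paths. Let $m_t$ and $j_t$ be the mass distribution and the current of the paths not replaced. They are supported in a fixed ball, and

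$$
m_0\le(1-1/R)\,p_0,\qquad m_T\le q .
$$

As $R\to\infty$, the mean action converges to that of $\eta$ by dominated convergence. The final density $q_R=p_0-m_0+m_T$ tends to $q$ almost everywhere. It satisfies $q_R\le p_0+q$ and

$$
-|x|^2(p_0+q)-e^{-|x|^2}\le q_R\ln q_R\le(p_0+q)\ln_+(p_0+q).
$$

Both bounds are integrable, so $F_{\rm f}(q_R)\to F_{\rm f}(q)$.

Fix $R$. Speed the paths up slightly so that they rest near $t=0$ and $t=T$. This changes the mean action arbitrarily little. Extend the paths as constants outside $[0,T]$, and convolve $(m,j)$ with a narrow, compactly supported space-time mollifier. Call the result $(\tilde m,\tilde j)$.

Since $p_0$ is continuous and positive, $\tilde m_0<p_0$ for a narrow enough mollifier. Put

$$
p_t=p_0-\tilde m_0+\tilde m_t,\qquad w=\tilde j/p .
$$

This pair is smooth and solves the continuity equation, and $w$ has compact support. Since $p\ge\tilde m$, the Cauchy–Schwarz inequality bounds $\iint|w|^2p$ by the value of $\mathbb E\int|\dot\gamma|^2$ before mollification.

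As the mollifier shrinks, $\iint f\cdot\tilde j\to\iint f\cdot j$. Also $p_T\to q_R$ in $L^1$, with equality outside a fixed ball. On that ball $p_0-\tilde m_0$ is bounded. By Jensen's inequality, $\tilde m_T\ln_+\tilde m_T$ is bounded by the mollification of the integrable function $m_T\ln_+m_T$. Uniform integrability therefore gives $F_{\rm f}(p_T)\to F_{\rm f}(q_R)$.

It thus suffices to approach $\mathcal J[p,w]$ for such a pair. The flow $X_t$ of $w$ is the identity outside a compact set, and it pushes $p_0$ forward to $p_t$.

*Step 2: cells.* Choose a function $\mu$ and vector fields $\sigma,\zeta$, all smooth and $\mathbb Z^n$-periodic, such that:

- $\mu\ge0$ has mean one and is supported in small balls around the lattice points;
- $\nabla\cdot\sigma=\mu-1$;
- $D\zeta=I$ on the support of $\mu$.

Let $\chi$ be smooth and compactly supported in $\mathbb R^n\times(0,T)$, with $0\le\chi<1$. Define

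$$
r_t(y)=p_0+\varepsilon\nabla\cdot\big[\chi\,p_0\,\sigma(y/\varepsilon)\big]
=p_0\big[1-\chi+\chi\,\mu(y/\varepsilon)\big]+O(\varepsilon). \tag{11}
$$

In this step, $O(\varepsilon)$ terms are uniform and have a fixed compact support, with constants that may depend on $\chi$. For small $\varepsilon$, $r_t$ is a positive probability density. It solves the continuity equation with velocity

$$
u=-\varepsilon\,p_0\,(\partial_t\chi)\,\sigma(y/\varepsilon)/r=O(\varepsilon).
$$

Let $p^\varepsilon_t$ be the push-forward of $r_t$ by $X_t$. It has the same endpoints as $p_t$, and it solves the continuity equation with velocity

$$
w^\varepsilon=w+(DX_t\,u)\circ X_t^{-1}=w+O(\varepsilon).
$$

Write $\|\cdot\|_\varepsilon$ for the norm of $L^2(p^\varepsilon dt)$. Integrating by parts in the first expression of Eq. (11) shows that, as $\varepsilon\to0$,

$$
\mathcal J[p^\varepsilon,w^\varepsilon]\to\mathcal J[p,w],\qquad
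\|2w^\varepsilon-f\|_\varepsilon\to\|2w-f\|_{L^2(p\,dt)} . \tag{12}
$$

We now show that $w^\varepsilon-f$ is close to a gradient in this norm. Put $k_t=DX_t^\top\,[(w_t-f)\circ X_t]$, so that $|k_t(y)|\le C(1+|y|)$. Define a smooth, compactly supported function $\psi$ by

$$
\psi_t(X_t(y))=\varepsilon\,\chi(y,t)\,k_t(y)\cdot\zeta(y/\varepsilon).
$$

The chain rule gives

$$
DX_t^\top\big[(w^\varepsilon-f-\nabla\psi)\circ X_t\big]=\big[I-\chi\,D\zeta(y/\varepsilon)^\top\big]k_t+O(\varepsilon).
$$

We also have

$$
\|I-\chi D\zeta\|^2\,(1-\chi+\chi\mu)\le C(1-\chi),
$$

because the second factor equals $1-\chi$ where $\mu=0$, and the first equals $(1-\chi)^2$ where $\mu>0$. Since $DX_t^{-1}$ is bounded, it follows that

$$
\limsup_{\varepsilon\to0}\|w^\varepsilon-f-\nabla\psi\|_\varepsilon^2\le C\iint(1+|y|^2)(1-\chi)\,p_0\,dy\,dt, \tag{13}
$$

with $C$ independent of $\chi$. The right side tends to zero as $\chi\to1$ pointwise.

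*Step 3: the protocol.* Let $\mathcal H$ be the space of functions with zero $p_0$-mean that lie in $L^2(p_0)$ together with their gradients. For each $t$, seek $\phi_t\in\mathcal H$ such that

$$
\int(f+\nabla\phi_t-w_t^\varepsilon)\cdot\nabla\xi\;p_t^\varepsilon=0\qquad\text{for all }\xi\in\mathcal H . \tag{14}
$$

The ratio $p^\varepsilon_t/p_0$ is smooth, positive, and equal to one outside a compact set. By the Poincaré inequality and the Lax–Milgram theorem, Eq. (14) has a unique solution. Its coefficients depend smoothly on $t$, so $t\mapsto\phi_t\in\mathcal H$ is smooth. Interior elliptic regularity, applied to $\phi$ and its time derivatives, makes $\phi$ jointly smooth.

Set

$$
v=f+\nabla\phi,\qquad U=-\phi-\theta\ln p^\varepsilon .
$$

By Eq. (14), $\partial_tp^\varepsilon+\nabla\cdot(p^\varepsilon v)=0$. This is the Fokker–Planck equation for $U$. The moments in Eq. (2) are bounded under $p^\varepsilon$, by (H2) and because $\phi_t$ and $\partial_t\phi_t$ are bounded in $\mathcal H$.

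By (S2) and uniqueness for locally Lipschitz drifts, Eq. (1) does not explode and has marginals $p^\varepsilon_t$. Thus $U$, with its two endpoint jumps, is a protocol. Its work is $W=\mathcal J[p^\varepsilon,v]$.

Equation (14) is an orthogonal projection onto gradients, so

$$
\delta:=\|v-w^\varepsilon\|_\varepsilon\le\|w^\varepsilon-f-\nabla\psi\|_\varepsilon .
$$

Moreover,

$$
|W-\mathcal J[p^\varepsilon,w^\varepsilon]|\le\delta^2+\delta\,\|2w^\varepsilon-f\|_\varepsilon .
$$

Let $\varepsilon\to0$ and then $\chi\to1$. Equations (12) and (13) give $W^*\le\mathcal J[p,w]$, which proves Eq. (5).

*Step 4: nonattainment.* Suppose a protocol attains $W^*$. Inside a time interval on which it is smooth, $p$ is smooth and positive by parabolic regularity and the strong maximum principle.

Let $j(x,t)$ be smooth, divergence free in $x$, and compactly supported in space and in that interval. The pair $(p,v+sj/p)$ solves the continuity equation. By (S1) and Eq. (5), $s=0$ minimizes $\mathcal J[p,v+sj/p]$. Hence

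$$
0=\iint(2v-f)\cdot j=\iint f\cdot j ,
$$

where the second equality holds because $v-f$ is a gradient. Taking $j=e_k\partial_l\xi-e_l\partial_k\xi$ for arbitrary test functions $\xi$ shows that $Df$ is symmetric. So $f$ is a gradient. ∎

***Proof of Theorem 2—****Durations $T<T_c$.* Choose $\beta$ with $1/T_c<\beta<1/T$. Then $G(\ell)\le\beta\ell^2+C$ for all $\ell$. Given a path of length $\ell$, prepend the segment from $0$ to $\gamma_0$. This yields

$$
\int_\gamma f\cdot dx-\tfrac12\gamma_T^\top K\gamma_T\le\beta(\ell+|\gamma_0|)^2+C(1+|\gamma_0|^2).
$$

Now use $\ell^2\le T\int|\dot\gamma|^2$, $|\gamma_T|\le|\gamma_0|+\ell$ and $\beta T<1$. Young's inequality gives constants $c,C>0$ such that

$$
\mathcal A_T[\gamma]+U_{\rm f}(\gamma_T)\ge c\Big(\int_0^T|\dot\gamma|^2dt+|\gamma_T|^2\Big)-C(1+|\gamma_0|^2). \tag{15}
$$

Up to an additive constant, $\int(c|x|^2+\theta\ln q)\,q$ is $\theta$ times the relative entropy of $q$ with respect to a Gaussian. It is therefore bounded below. Hence $\Phi_T$ is bounded below, and so is the work of every protocol.

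*Durations $T>T_c$.* Let $\gamma$ be a continuous, piecewise smooth path with $\gamma_0=0$ and length at most $\ell$. Apply the translation

$$
\lambda_t=\gamma_t+K^{-1}\big(\dot\gamma_t-f(\gamma_t)\big). \tag{16}
$$

The deviation $Z_t=x_t-\gamma_t$ obeys

$$
dZ_t=[f(\gamma_t+Z_t)-f(\gamma_t)-KZ_t]\,dt+\sqrt{2\theta}\,dB_t .
$$

Its drift is bounded by $C|Z_t|$. By Gronwall's inequality, the mean $\bar Z_t=\langle Z_t\rangle$ and its time derivative are bounded on $[0,T]$, uniformly in $\gamma$.

For a translation, integration by parts gives, with jumps included,

$$
W=\tfrac12\lambda^\top K\lambda-\lambda^\top K\langle x_T\rangle+\int_0^T\lambda_t^\top K\,\frac{d\langle x_t\rangle}{dt}\,dt .
$$

Inserting $\langle x_t\rangle=\gamma_t+\bar Z_t$ and Eq. (16), we obtain

$$
W=\mathcal A_T[\gamma]+U_{\rm f}(\gamma_T)-\lambda^\top K\bar Z_T+\int_0^T\lambda_t^\top K\dot{\bar Z}_t\,dt . \tag{17}
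$$

Since $\int_0^T|\lambda_t|\,dt\le C(1+\ell)$, the last two terms are $O(1+\ell)$.

Choose $\beta$ with $1/T<\beta<1/T_c$. For arbitrarily large $\ell$, there is a curve of length at most $\ell$ for which the expression in braces in Eq. (6) exceeds $\beta\ell^2$. Passing to an inscribed polygon, we may take it polygonal. Traverse it at constant speed. Then

$$
W\le(1/T-\beta)\,\ell^2+C(1+\ell)\to-\infty .
$$

This proves (a).

*The bound (7).* For a scalar function $r$ with $r_0=0$ and for $0\le\omega T<2\pi$,

$$
\int_0^T\Big(\dot r^2-\frac{\omega^2}4r^2\Big)dt\ge\frac\omega2\cot\Big(\frac{\omega T}2\Big)\,r_T^2 . \tag{18}
$$

Equality holds for $r_t=r_T\sin(\omega t/2)/\sin(\omega T/2)$. The inequality follows by subtracting this function from $r$ and applying Wirtinger's inequality to the remainder.

Define $V(x)=-\int_0^1f(sx)\cdot x\,ds$ and $g=f+\nabla V$. Differentiation gives

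$$
g(x)=\int_0^1s\,(Df-Df^\top)(sx)\,x\,ds .
$$

The hypotheses of (b) therefore imply

$$
g(x)\cdot x=0,\qquad |g(x)|\le\omega|x|,\qquad V(x)+\tfrac12x^\top Kx\ge\tfrac h2|x|^2-|f(0)||x| .
$$

For a path from the origin, let $r=|\gamma|$, and let $\dot\gamma_\perp$ be the part of $\dot\gamma$ orthogonal to $\gamma$. Almost everywhere,

$$
|\dot\gamma|^2-g\cdot\dot\gamma\ge\dot r^2+|\dot\gamma_\perp|^2-\omega r|\dot\gamma_\perp|\ge\dot r^2-\frac{\omega^2r^2}4 .
$$

With Eq. (18), this gives

$$
\mathcal A_T[\gamma]+\tfrac12\gamma_T^\top K\gamma_T\ge\tfrac12\big[\omega\cot(\omega T/2)+h\big]r_T^2-|f(0)|\,r_T .
$$

If $T$ is smaller than the right side of Eq. (7), the bracket is positive and this expression is bounded below. Taking paths of constant speed gives $G(\ell)\le\ell^2/T+C$. Hence $T_c\ge T$. ∎

***Proof of Theorem 3—***For a path from $x$ to $y$, write $\gamma_t=x+e^{-At/2}u_t$. Completing the square gives

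$$
\mathcal A_T[\gamma]=\int_0^T\Big(|\dot u|^2-\tfrac14|\Omega u|^2\Big)dt+y^\top Ax+\tfrac12y^\top Sy-\tfrac12x^\top Sx .
$$

Apply Eq. (18) in an eigenbasis of $\Omega$. Since $A$ commutes with $\Omega$, the minimum of the integral is $\frac12(y-x)^\top\mathsf C(y-x)$ for $T<2\pi/\|A\|$. It is attained by

$$
\gamma_t=x+e^{A(T-t)/2}\,\frac{\sin(\Omega t/2)}{\sin(\Omega T/2)}\,(y-x). \tag{19}
$$

Consequently,

$$
\min_\gamma\mathcal A_T+U_{\rm f}(y)-U_{\rm i}(x)=\tfrac12y^\top\mathsf My-y^\top(\mathsf Nx+K\lambda)+\tfrac12x^\top(\mathsf C-S-K)x+\tfrac12\lambda^\top K\lambda . \tag{20}
$$

*Translations and $T_c$.* Every translation has the form (16) with $\gamma_t=\langle x_t\rangle$. Conversely, $\bar Z=0$ for every choice of $\gamma$, because $f$ is linear and $p_0$ is centered. By Eq. (17), $W^*_{\rm tr}$ is the infimum of Eq. (20) over $y$ at $x=0$. This gives Eq. (8) if $\mathsf M\succ0$, and $-\infty$ if $\mathsf M$ has a negative eigenvalue.

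Next,

$$
\partial_T\mathsf M=-\frac{\Omega^2}{2\sin^2(\Omega T/2)}=-\tfrac12\mathsf N^\top\mathsf N\prec0 . \tag{21}
$$

The lowest eigenvalue of $\mathsf M$ thus decreases strictly from $+\infty$ to $-\infty$ on $(0,2\pi/\|A\|)$. By Theorem 2, its zero is $T_c$.

*Arbitrary potentials.* Let $T<T_c$. We average Eq. (20) over a path law with finite $\Phi_T$ and bound the result by second moments, as in Gaussian transport [15]. The terms involving $\mathbb E\gamma_T$ and $\lambda$ have minimum $W^*_{\rm tr}$. For the remaining terms, put

$$
\xi=\Sigma^{-1/2}\gamma_0,\qquad Y=\mathsf M^{1/2}(\gamma_T-\mathbb E\gamma_T),\qquad \mathsf B=\mathsf M^{-1/2}\mathsf N\Sigma^{1/2}.
$$

Let $s_j^2$ be the eigenvalues of $\operatorname{Cov}Y$. Order both $s_j$ and $\nu_j$ decreasingly.

Since $\operatorname{Cov}\xi=I$, we have $\mathbb E[\xi Y^\top]=O\,(\operatorname{Cov}Y)^{1/2}$ with $\|O\|\le1$. Von Neumann's trace inequality then gives $\mathbb E[Y^\top\mathsf B\xi]\le\sum_j\nu_js_j$. Gaussians maximize entropy at fixed covariance, so

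$$
\int q\ln q-\int p_0\ln p_0\ge\tfrac12\ln\det(\mathsf M\Sigma)-\sum_j\ln s_j .
$$

Together these bounds yield

$$
\Phi_T\ge W^*_{\rm tr}+\tfrac12\operatorname{tr}[(\mathsf C-S-K)\Sigma]+\tfrac\theta2\ln\det(\mathsf M\Sigma)+\sum_j\big(\tfrac12s_j^2-\nu_js_j-\theta\ln s_j\big).
$$

Each summand is minimal at $s_j=z_j$, the positive root of $z^2-\nu_jz=\theta$. The right side then equals Eq. (9).

To attain this value, take a singular value decomposition $\mathsf B=O_1\operatorname{diag}(\nu_j)O_2^\top$. Choose $\mathbb E\gamma_T=\mathsf M^{-1}K\lambda$ and $Y=O_1\operatorname{diag}(z_j)O_2^\top\xi$, and use the paths (19). Theorem 1 now gives Eq. (9).

*Divergence.* By Eq. (21), $\mathsf N$ is invertible at $T_c$, and the lowest eigenvalue of $\mathsf M$ is of order $T_c-T$. Hence

$$
\sum_j\nu_j^2=\operatorname{tr}(\mathsf M^{-1}\mathsf N\Sigma\mathsf N^\top)\asymp(T_c-T)^{-1}.
$$

In Eq. (9), $z_j^2=\nu_j^2+O(1)$, the logarithms are $O(|\ln(T_c-T)|)$, and $-C/(T_c-T)\le W^*_{\rm tr}\le C$. This proves the stated rate. Since $W^*$ is nonincreasing, $W^*(T_c)=-\infty$. ∎

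***Proof of Theorem 4—****Existence.* Constant paths have finite $\Phi_T$. By Eq. (15), a bound on $\Phi_T$ bounds $\mathbb E\int|\dot\gamma|^2$. Since $\gamma_0\sim p_0$, the sublevel sets of $\Phi_T$ are tight on the space of continuous paths.

With the constants of Eq. (15), consider

$$
\mathcal A_T[\gamma]+U_{\rm f}(\gamma_T)-c|\gamma_T|^2+C(1+|\gamma_0|^2),
$$

set to $+\infty$ outside $H^1$. This function is nonnegative and lower semicontinuous under uniform convergence. Indeed, a uniformly convergent sequence on which it is bounded converges weakly in $H^1$, and then the line integrals of $f$ converge.

Up to a constant, $\Phi_T$ is the mean of this function plus $\theta$ times the relative entropy of $q$ with respect to a Gaussian. So $\Phi_T$ is lower semicontinuous under weak convergence, and a minimizer exists.

*Uniqueness.* Let $\Gamma$ be the support in $H^1$ of a minimizer. The action is continuous on $H^1$. Suppose some variation with fixed endpoints lowered the action of a path in $\Gamma$. Applying it to all nearby paths would lower $\Phi_T$. Hence every path in $\Gamma$ solves the Euler–Lagrange equation (10).

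For $\gamma,\gamma'\in\Gamma$, put $d=\gamma'_0-\gamma_0$ and consider the paths

$$
\gamma+(1-t/T)\,d,\qquad\gamma'-(1-t/T)\,d .
$$

This operation exchanges the starting points and keeps the final points. It cannot lower the sum of the two actions. Otherwise, applying it to equal small masses near $\gamma$ and $\gamma'$ would lower the mean action without changing $p_0$ or $q$.

Let $\pi=2\dot\gamma_0-f(\gamma_0)$, and define $\pi'$ in the same way. The first variations of the two actions are $-\pi\cdot d$ and $\pi'\cdot d$. For paths of $H^1$ norm at most $R$, Taylor's theorem therefore gives

$$
(\pi'-\pi)\cdot(\gamma_0'-\gamma_0)\ge-C_R|\gamma_0'-\gamma_0|^2 .
$$

Thus the relation $\gamma_0\mapsto\pi+C_R\gamma_0$ is monotone on these paths. A monotone relation on $\mathbb R^n$ takes at most one value at each point outside a Lebesgue null set [16].

Taking $R=1,2,\dots$, we find that almost every starting point determines $\dot\gamma_0$. By Eq. (10), it determines the whole path. Since $\Phi_T$ is convex, the average of two minimizers is a minimizer and has this property. Both minimizers are then images of $p_0$ under the same map, so they coincide.

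*Differentiability.* Rescale time to $[0,1]$ and put $\beta=1/T$. The functional becomes

$$
\Phi^\beta(\eta)=\beta\,\mathcal E(\eta)+\Psi(\eta),\qquad\mathcal E=\mathbb E\int_0^1|\dot\gamma|^2dt,
$$

with $\Psi$ independent of $\beta$. Its minimum $\varphi(\beta)$ is finite and concave on $(1/T_c,\infty)$, hence continuous. For $\beta'>\beta$, the minimizers satisfy

$$
\mathcal E(\eta_{\beta'})\le\frac{\varphi(\beta')-\varphi(\beta)}{\beta'-\beta}\le\mathcal E(\eta_\beta).
$$

It therefore suffices to show that $\mathcal E(\eta_\beta)$ is continuous.

Let $\beta_k\to\beta$, and fix $\beta_0\in(1/T_c,\beta)$. By Eq. (15) at $\beta_0$, the energies $\mathcal E(\eta_{\beta_k})$ are bounded. Hence $\Phi^\beta(\eta_{\beta_k})\to\varphi(\beta)$. Tightness, lower semicontinuity and uniqueness give $\eta_{\beta_k}\to\eta_\beta$.

In the sum $\Phi^\beta=\Phi^{\beta_0}+(\beta-\beta_0)\mathcal E$, both terms are lower semicontinuous. The sum converges to its value at $\eta_\beta$, so each term does too. Thus $\varphi'=\mathcal E(\eta_\beta)$ is continuous. Finally, Eq. (10) conserves speed, so $\mathcal E=\mathbb E[\ell^2]$. ∎

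***Proof of the Corollary—****(a)* Leaving the traps at rest costs no work, so Eq. (4) gives $\int(f\cdot v_{\rm s})\,p_0=\dot Q$. The time-independent pair $(p_0,v_{\rm s}/2)$ solves the continuity equation and has

$$
\mathcal J=T\big(\tfrac14\dot Q-\tfrac12\dot Q\big)=-\tfrac14T\dot Q .
$$

By (S1) and Theorem 1, $P^*\ge\dot Q/4$.

Under the additional assumption, $v_{\rm s}$ grows at most linearly. Inserting $f=v_{\rm s}+\nabla(U_{\rm i}+\theta\ln p_0)$ gives

$$
\Phi_T=\theta\int q\ln\frac q{p_0}+\mathbb E\int_0^T\big(|\dot\gamma|^2-v_{\rm s}(\gamma)\cdot\dot\gamma\big)dt .
$$

The first term is nonnegative. If $\Phi_T\le0$, the energy $e=\mathbb E\int_0^T|\dot\gamma|^2dt$ therefore satisfies

$$
e\le\mathbb E\int_0^T|v_{\rm s}(\gamma_t)|^2dt\le CT(1+Te).
$$

Hence $e=O(T)$ and $\mathbb E|\gamma_t-\gamma_0|^2=O(T^2)$ as $T\to0$. Since $|v_{\rm s}|^2$ is continuous with at most quadratic growth, $\mathbb E|v_{\rm s}(\gamma_t)|^2\to\dot Q$, uniformly over such laws and over $t\le T$. Completing the square gives $\Phi_T\ge-\frac14T(\dot Q+o(1))$.

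*(b)* Here $G(\ell)\le C(1+\ell)$, so $T_c=\infty$. Also $0\le\kappa\le\|g\|_\infty$. Closing a path with its chord gives

$$
\mathcal A_T[\gamma]\ge\frac{\ell^2}T-\kappa\ell+V(\gamma_T)-V(\gamma_0)-2\|g\|_\infty|\gamma_T-\gamma_0| .
$$

The first two terms sum to at least $-\kappa^2T/4$. The potential $V$ is bounded below and grows at most quadratically. The quadratic potential $U_{\rm f}$ absorbs the last term and the entropy of $q$. Hence $W^*\ge-\kappa^2T/4-C$, with $C$ independent of $T$.

For the converse, constant paths suffice if $\kappa=0$. Otherwise choose a loop whose ratio of circulation to length is $\kappa'>0$. Let each path go straight to a fixed point of the loop in unit time, circulate at speed $\kappa'/2$, and return straight to its own starting point in the last unit of time. Then $q=p_0$ and $\Phi_T=-\kappa'^2T/4+O(1)$. Apply Theorem 1 and let $\kappa'\to\kappa$. ∎
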